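# The Price of Order in Reversing a Sequence of Statements with Unequal Execution Times

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider straight-line programs that reverse a sequence of $p$ statements with unequal execution times, each intermediate value filling one register. We ask how much the optimal cost depends on the order in which these times occur. For a fixed number $r$ of registers, the largest possible ratio between the optimal times of two orders is $\Theta(p^{1/E})$, where $E=r((1+1/r)^r-1)$. For fixed $r$, the number of registers with which every order can be reversed as fast as the best order with $r$ registers is, in the worst case, $\frac{\ln\ln p}{\ln(1+1/r)}+O(1)$. For the minimum space-time product, the largest ratio between two orders is asymptotically equivalent to $\ln\ln p$. Compared with the best order, nondecreasing times lose at most a factor 2 on this product, while the worst loss for nonincreasing times has the order of the inverse Ackermann function.

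**Key-words:** Automatic differentiation, checkpointing, complexity, space-time product

## 1 Introduction

The reverse mode of automatic differentiation reads the states $u_0,\dots,u_p$ of a computation from last to first. When only $r$ registers are available, some states must be recomputed. If all statements take the same time, the best strategy is the binomial one [Griewank1992a, Griewank2000a]. Grimm, Pottier and Rostaing-Schmidt [Grimm1996a] proved it optimal among straight-line programs and obtained the sharp bound $p(\ln p)^2/(\ln 4)^2$ on the space-time product.

The same authors considered statements with unequal times $t_1,\dots,t_p$. They gave a recurrence for the optimum, noted the lack of an explicit formula, and proposed a heuristic based on accumulated time. Dynamic programming algorithms have since been developed for unequal times [Walther2004a] and for states of unequal sizes [Beaumont2019a]. These algorithms solve a given instance, but do not show which features of the instance determine its cost.

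We study the following question, which we have not found in the literature. *If two programs have the same list of execution times, in different orders, how different can their reversal costs be?* Equivalently, how well does a histogram of the times predict the cost?

For binary codes, the corresponding question has a classical answer: prescribing the order of the codewords costs less than two bits on average [Gilbert1959a], and the costliest order is known [Kleitman1981a]. Reversal strategies are also ordered binary trees, but the limit on registers makes the effect of order unbounded.

In Section 2 we represent strategies by decreasing sequences of integer vectors and derive an exact formula for the best order. In Section 3 we construct expensive orders from nested loops. In Section 4 we give matching strategies for arbitrary orders. This determines the worst ratio for the time (Theorem 3), the number of registers that compensates for a bad order (Theorem 4), and the worst ratio for the space-time product (Theorem 5). Section 5 treats monotone times.

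## 2 Optimal Strategy for the Best Order

### 2.1 Model of Algorithms

We use the model of [Grimm1996a]. Statement $j$ computes $u_j=f_j(u_{j-1})$ in time $t_j\ge0$, and the times are not all zero. A read-only register $R_0$ holds $u_0$, and there are $r\ge1$ other registers.

A *straight-line program* (SLP) is a list of instructions of two kinds:

- an *execution* $R_i:=f_j(R_h)$, where $R_h$ holds $u_{j-1}$, which costs $t_j$;
- $Print(R_i)$, which is free.

The SLP *reverses* the sequence if it prints $u_p,\dots,u_0$ in that order.

Let $T(r,t)$ be the least time of such an SLP. It is nonincreasing in $r$ and is at least $\sum_j t_j$. Let $T^*(r,t)$ be the minimum of $T(r,t')$ over the permutations $t'$ of $t$. The minimum space-time products for the given order and for the best order are

$$\Pi(t):=\min_r\,(r+1)T(r,t),\qquad \Pi^*(t):=\min_r\,(r+1)T^*(r,t).$$

These quantities are continuous in $t$. Hence the suprema of ratios studied below do not change if the times are required to be positive.

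We order $\mathbb N^r$ lexicographically, the first coordinate being the most significant. The *norm* of a vector $m$ is $|m|:=m(1)+\dots+m(r)$.

**Definition 1** *An $r$-code is a sequence $m_1>m_2>\dots>m_p>0$ in $\mathbb N^r$.*

### 2.2 Optimal Inversions

The next two lemmas restate the optimality of divide and conquer strategies [Grimm1996a, Walther2004a] in the form that we need. We prove them directly.

**Lemma 1** *If an SLP with $r$ registers reverses the sequence, there is an $r$-code such that the SLP executes statement $j$ at least $|m_j|$ times.*

**proof** Call the result of an execution a *copy*. A copy is *alive* from its creation until its last reading. We forget the register names and retain only the fact that at most $r$ copies are alive after each instruction. Apply the following operations as long as possible.

1. Delete an execution whose result is never read.
2. If a copy $c$ is not printed and is read by several executions, keep only the first of them. Use its result in place of the results of the others.

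Neither operation increases the number of copies alive at any moment. This is clear for the first. For the second, the merged result takes the place of $c$ between the first and last of these executions. Afterwards it is alive only when one of the former results was. Each operation removes an execution, so the process terminates. Every copy that is not printed is then read exactly once.

Define the *height* of a copy as one plus the number of printed copies among its proper ancestors, $u_0$ excluded. A copy of $u_j$ is printed or has a printed descendant, so it is created before $u_j$ is printed. Its printed ancestors have smaller indices and are therefore still alive just after its creation. Hence heights are at most $r$.

Let $m_j(s)$ be the number of copies of $u_j$ of height $s$. A copy that is not printed has one child, of the same height. If the printed copy of $u_j$ has height $s$, its children, if any, have height $s+1$. Thus $m_{j+1}$ agrees with $m_j$ before coordinate $s$, and $m_{j+1}(s)=m_j(s)-1$. Finally, $m_p\ne0$. QED.

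**Lemma 2** *For every $r$-code, there is an SLP with $r$ registers that reverses the sequence and executes statement $j$ at most $|m_j|$ times.*

**proof** We use induction on $p$, the case $p=0$ being trivial. Leading coordinates that vanish in $m_1$ vanish in every $m_j$, and we discard them. Let $q$ be the last index with $m_q(1)\ge1$. Compute $u_q$ in $R_1$, executing each of the statements $1,\dots,q$ once.

Without their first coordinate, $m_{q+1},\dots,m_p$ form an $(r-1)$-code. Use it to reverse $u_q,\dots,u_p$, with $R_1$ as the read-only register. The vectors $m_j-(1,0,\dots,0)$ for $j<q$ form an $r$-code. Use it to reverse $u_0,\dots,u_{q-1}$. QED.

Together, the lemmas give the following statement.

**Theorem 1** *$T(r,t)$ is the minimum of $\sum_j t_j|m_j|$ over all $r$-codes.*

### 2.3 Example

Take $r=2$ and $t=(1,1,10,1,10)$. The code $(2,0),(1,1),(1,0),(0,2),(0,1)$ gives time 26.

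Now take $t=(10,10,1,1,1)$. If $|m_1|=1$, then $|m_2|\ge4$ and the time exceeds 50. If both norms are at least 2, it exceeds 40. The remaining case is $m_2=(1,0)$, where an optimal code is $(1,1),(1,0),(0,3),(0,2),(0,1)$. Its time is 36.

### 2.4 Optimal Time

Sort the times as $t_{(1)}\ge\dots\ge t_{(p)}$, breaking ties in any way. The position of a statement in this list is its *rank*. For $n\ge1$, let $k_r(n)$ be the integer $k\ge1$ such that

$$\binom{r+k-1}{r}\le n<\binom{r+k}{r}.$$

**Theorem 2** *The optimal time for the best order is*
$$T^*(r,t)=\sum_{n=1}^p t_{(n)}\,k_r(n).$$

**proof** There are $\binom{r+k}{r}-1$ nonzero vectors of norm at most $k$ in $\mathbb N^r$. So $k_r(n)$ is the $n$th smallest norm of a nonzero vector. The vectors of a code are distinct and nonzero, which gives the lower bound for every order. To attain it, give the $n$th of these vectors to the statement of rank $n$, and arrange the statements by decreasing vectors. QED.

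For equal times this is the optimal time of [Grimm1996a].

From $(N/r)^r\le\binom Nr\le(eN/r)^r$ and $\binom{r+k}{r}\le(k+1)^r$, we obtain for $k=k_r(n)$

$$k\le r\,n^{1/r},\qquad n^{1/r}\le 2k,\qquad r\,n^{1/r}\le e(r+k).\tag{1}$$

In the rest of the article we write

$$\gamma:=1+\frac1r,\qquad E_s:=1+\gamma+\dots+\gamma^{s-1}=r(\gamma^s-1),$$

with $E_0=0$. Note that $r\le1/\ln\gamma\le r+1$.

## 3 Programs with Nested Loops

We now construct an order that is expensive for $R$ registers. Let $B_1,\dots,B_R$ be positive integers, and put $D_s:=B_1\cdots B_s$ and $D_0:=1$. Consider the $2D_R$ statements executed by the following program.

```
for i1=1 to B1 do
   ...
      for iR=1 to BR do
         x:=f(i1,...,iR,x)
         x:=g(i1,...,iR,x)
```

A *block of depth $s$* consists of the statements with given values of $i_1,\dots,i_s$. There are $D_s$ such blocks. The *head* of a block is its first statement.

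If $s<R$ is the least depth at which a statement is a head, we give it the time $1/D_{s+1}$. All other statements have time zero. If $p>2D_R$, we append statements of time zero to reach length $p$.

**Lemma 3** *These times satisfy $T(R,t)\ge1$, and for every $r$,*
$$T^*(r,t)\le\sum_{s=1}^R\frac{k_r(D_{s-1})}{B_s}.$$

**proof** Take an $R$-code. Call a block of depth $s$ *flat* if the first $s$ coordinates of the code are constant on it. Let $\varphi_s$ be the proportion of flat blocks at depth $s$. Then $\varphi_0=1$. Also $\varphi_R=0$, because a block of depth $R$ carries two distinct vectors.

On a flat block of depth $s<R$ with head $j$, coordinate $s+1$ is nonincreasing. It drops inside each sub-block of depth $s+1$ that is not flat. There are therefore at most $m_j(s+1)$ such sub-blocks. Every head of depth $s$ has time at least $1/D_{s+1}$, so

$$\varphi_s-\varphi_{s+1}\le\frac1{D_{s+1}}\sum_{j\text{ head of depth }s}m_j(s+1)\le\sum_jt_j\,m_j(s+1).$$

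Summing over $s$ gives $1\le\sum_jt_j|m_j|$, and Theorem 1 gives the first claim.

For the second, rank the heads by the least depth at which they occur. Those that first occur at depth $s<R$ number at most $D_s$ and have ranks at most $D_s$. They contribute at most $D_sk_r(D_s)/D_{s+1}$ to the sum in Theorem 2. QED.

**Lemma 4** *Let $r,R,M$ be positive integers with $(8r^4M)^{E_R}\le p$. There are times $t_1,\dots,t_p$ such that*
$$\max_jt_j=1,\qquad T^*(r,t)\le\gamma,\qquad T(R,t)\ge M.$$

**proof** Take $B_1:=M$ and

$$B_s:=M\,r\,s(s-1)\,k_r(D_{s-1})\qquad(s\ge2),$$

and multiply the times of Lemma 3 by $M$. Since $k_r(1)=1$ and $\sum_{s\ge2}\frac1{s(s-1)}=1$, the three conclusions hold. It remains to check that $2D_R\le p$.

By (1), $D_s\le Mr^2s^2D_{s-1}^{\gamma}$ for all $s\ge1$. Hence

$$\ln D_R\le\sum_{s=1}^R\gamma^{R-s}\ln(Mr^2s^2).$$

The weights $\gamma^{R-s}$ have sum $E_R$. The weighted mean of $s$ is at most $r+1$, which is the mean of the untruncated geometric distribution of ratio $1/\gamma$. By concavity of the logarithm, $D_R\le(Mr^2(r+1)^2)^{E_R}$. Since $E_R\ge1$, we get $2D_R\le(8r^4M)^{E_R}\le p$. QED.

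## 4 Sequences in an Arbitrary Order

### 4.1 Construction of Codes

We build codes from mixed-radix expansions. A digit $b\in\{0,\dots,B-1\}$, of base $B\ge2$, is written in one of two ways.

- A *narrow* digit is the single coordinate $b$. Its width is 1 and its cost is $B-1$.
- A *wide* digit occupies $B-1$ coordinates. It is the zero vector if $b=0$, and otherwise the unit vector with a one in position $B-b$. Its width is $B-1$ and its cost is 1.

Both representations preserve the order, send 0 to the zero vector, and have norm at most the cost. The next lemma adapts the interval construction of Gilbert and Moore [Gilbert1959a].

**Lemma 5** *Consider digits of bases $B_1,\dots,B_I$ and total width $R$, and put $D_h:=B_1\cdots B_h$. Suppose that each statement $j$ has a level $h_j\in\{1,\dots,I\}$, with*
$$\sum_j1/D_{h_j}<1.\tag{2}$$
*Then there is an $R$-code in which $|m_j|$ is at most the total cost of the first $h_j$ digits.*

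**proof** Put $y_j:=\sum_{i\ge j}1/D_{h_i}$ and $y_{p+1}:=0$. The interval $(y_{j+1},y_j]$ contains a multiple $x_j$ of $1/D_{h_j}$, and $1>x_1>\dots>x_p>0$. Write $x_j=\sum_hb_h/D_h$ with $0\le b_h<B_h$. The digits after position $h_j$ are zero. Let $m_j$ be the concatenation of the representations of $b_1,\dots,b_I$. QED.

We also need the following estimate, for $x\ge e$ and $s\ge1$:

$$\sum_{h=1}^s\left(\lceil2x^{\gamma^{h-1}}\rceil-1\right)\le2(r+1)\,x^{\gamma^{s-1}}=2(r+1)\,x\cdot x^{E_{s-1}/r}.\tag{3}$$

It holds because consecutive terms $x^{\gamma^{h-1}}$ have ratio at least $e^{1/r}\ge\gamma$, and $\sum_{i\ge0}\gamma^{-i}=r+1$.

### 4.2 Time with a Fixed Number of Registers

Define
$$G(r,R,p):=\sup_t\frac{T(R,t)}{T^*(r,t)},$$
where $t$ ranges over sequences of length $p$. This compares an arbitrary order using $R$ registers with the best order using $r$ registers.

**Theorem 3** *For all positive integers $r,R,p$,*
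$$\frac{p^{1/E_R}}{24r^4}\le G(r,R,p)\le11(r+1)\,p^{1/E_R},\qquad E_R=r\left(\left(1+\tfrac1r\right)^R-1\right).$$

**proof** For the lower bound, put $y:=p^{1/E_R}/(8r^4)$. We must show that $G\ge y/3$. A sequence in which only $t_p$ is nonzero shows that $G\ge1$, which suffices when $y<3$. Otherwise, Lemma 4 with $M=\lfloor y\rfloor$ gives $G\ge(y-1)/2\ge y/3$.

For the upper bound, put $x:=\max(e,p^{1/E_R})$. Take $R$ narrow digits of bases $B_s:=\lceil2x^{\gamma^{s-1}}\rceil$, so that $D_s\ge2^sx^{E_s}$. Give the statement of rank $n$ the least level $s\ge1$ with $n\le x^{E_s}$. This level is at most $R$.

The statements of level $s$ contribute at most $2^{-s}$ to (2), so Lemma 5 applies. A statement of rank $n$ and level $s$ has $n\ge x^{E_{s-1}}$. By (3) and (1), its norm is at most

$$2(r+1)\,x\,n^{1/r}\le4(r+1)\,x\,k_r(n).$$

Since $4x\le11p^{1/E_R}$, Theorems 1 and 2 give the result. QED.

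The case $R=r$ gives the largest ratio between the optimal times of two orders. Its exponent is as follows.

| Registers $r$ | 1 | 2 | 3 | 4 | large |
|---|---|---|---|---|---|
| Exponent of $p$ | $1$ | $2/5$ | $9/37$ | $64/369$ | $\sim\frac1{(e-1)r}$ |

In particular, any estimate of $T(r,t)$ that ignores the order can be wrong by a factor $\Omega(p^{1/(2E_r)})$, for fixed $r$.

### 4.3 Registers Needed to Compensate for the Order

The upper bound of Theorem 3 leaves a factor of order $r$, even when $R$ is large. Wide digits allow us to remove it.

**Theorem 4** *There is an absolute constant $C$ such that, if $p\ge3$ and*
$$R\ge\frac{\ln\ln p}{\ln(1+1/r)}+Cr,$$
*then $T(R,t)\le T^*(r,t)$ for every $t$ of length $p$. For fixed $r$, the least $R$ with this property is $\frac{\ln\ln p}{\ln(1+1/r)}+O(1)$.*

**proof** We construct a code in which the statement of rank $n$ has norm at most $k_r(n)$. Put $K:=10r$. For $h\le K$, digit $h$ is wide, with base
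$$B_h:=\lceil(1+r/h)(1+3/h)\rceil.$$
For $s\ge1$, digit $K+s$ is narrow, with base $\lceil2\exp(\gamma^{s-1})\rceil$. All bases are at least 2, and

$$D_k\ge\binom{r+k}{r}\binom{k+3}{3}\quad(k\le K),\qquad D_{K+s}\ge2^{K+s}e^{E_s}\quad(s\ge0).$$

Consider the statement of rank $n$, and let $k=k_r(n)$.

If $k\le K$, give it level $k$. The first $k$ digits have total cost $k$. The contribution of all such statements to (2) is less than $\sum_{k\ge1}\binom{k+3}{3}^{-1}=1/2$.

If $k>K$, give it level $K+s$, where $s\ge0$ is least with $n\le2^{K-3}e^{E_s}$. The contribution of all such statements to (2) is at most $\sum_{s\ge0}2^{-s-3}=1/4$. When $s=0$, the total cost is $K<k$. When $s\ge1$, put $z:=e^{E_{s-1}/r}\ge1$. By (3), the total cost is at most
$$10r+2(r+1)ez\le21rz.$$
The minimality of $s$ gives $n^{1/r}>2^7z$. By (1), $k\ge r(128z/e-1)\ge46rz$. So the total cost is again at most $k$.

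Let $I$ be the first index with $D_I\ge4p$. Keep only the first $I$ digits, and lower every level greater than $I$ to $I$. No cost increases, and the sum in (2) increases by at most $1/4$. Lemma 5 now gives the required code.

It remains to bound its width. For $i\le K$, the first $i$ digits have width at most

$$\sum_{h\le i}(1+r/h)(1+3/h)\le r\ln i+O(r).$$

If $I\le K$, we use $I\le\lceil\log_2 4p\rceil$ to bound the width by $r\ln\ln p+O(r)$.

If $I>K$, then $2^{10r}<4p$, and so $r<\ln4p$. Since $D_{K+s}\ge\exp(r\gamma^s)$, we have $I-K\le1+\ln(\ln(4p)/r)/\ln\gamma$. The width is then at most

$$r\ln r+\frac{\ln\ln4p-\ln r}{\ln\gamma}+O(r).$$

In both cases, $r\le1/\ln\gamma\le r+1$ shows that the width is at most $\ln\ln p/\ln\gamma+O(r)$, with an absolute constant.

Conversely, suppose that $G(r,R,p)\le1$. Theorem 3 gives $r\gamma^R\ge E_R\ge\ln p/\ln(24r^4)$. For fixed $r$, this means $R\ge\ln\ln p/\ln\gamma-O(1)$. QED.

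The strategies of Theorems 3 and 4 use only the ranks of the statements. The times themselves need not be known.

### 4.4 A Sharp Bound for the Space-Time Product

**Theorem 5** *As $p\to\infty$, the supremum over sequences $t$ of length $p$ satisfies*
$$\ln\ln p-O(\ln\ln\ln p)\le\sup_t\frac{\Pi(t)}{\Pi^*(t)}\le\ln\ln p+O(1).$$

**proof** Put $L:=\ln\ln p$. Given $t$, choose $r$ attaining $\Pi^*(t)$. By Theorem 4, there is an $R$ with $R+1\le(r+1)(L+O(1))$ and $T(R,t)\le T^*(r,t)$. This proves the upper bound.

For the lower bound, take

$$r:=\lceil L\rceil,\qquad M:=r^2,\qquad R:=\left\lfloor r\left(L-\ln(r\ln(8r^6))\right)\right\rfloor.$$

For large $p$ we have $1\le R\le r^2$. Moreover,
$$E_R\le re^{R/r}\le\frac{\ln p}{\ln(8r^6)},$$
so Lemma 4 applies. Let $t$ be the sequence it provides.

With at most $R$ registers, the product is at least $2M\ge R+2$. With more than $R$ registers it is also at least $R+2$, because the time is at least $\max_jt_j=1$. On the other hand, $\Pi^*(t)\le(r+1)\gamma=(r+1)^2/r$. Therefore

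$$\frac{\Pi(t)}{\Pi^*(t)}\ge\frac{r^2}{(r+1)^2}\bigl(L-O(\ln L)\bigr)=L-O(\ln L).$$

QED.

## 5 Sequences where the Execution Time Is Monotone

The examples of unequal times mentioned in [Grimm1996a], $t_i=i$ and $t_i=p-i$, are monotone. Monotone orders are much closer to the best one, but the two directions behave differently.

Define the Ackermann functions by $A_1(x):=2x$ and $A_{i+1}(x):=A_i^{(x)}(1)$, where the exponent denotes iteration. Let $\alpha(p)$ be the least $i\ge1$ with $A_i(3)\ge p$. The function $A_i(x)$ is increasing in $x$ and nondecreasing in $i$. Since $A_i(1)=2$ and $A_i(2)=4$, we have $A_{i+1}(3)=A_i(4)>A_i(3)$. It follows that

$$A_{i+2}(3)=A_i(A_{i+1}(3))\ge A_i(i).\tag{4}$$

Decreasing sequences whose norms grow in a controlled way are known to have Ackermannian maximal length [McAloon1984a, Figueira2011a]. We prove the version that we use.

**Lemma 6**

1. *For $i,x\ge1$, there is a strictly decreasing sequence $(v_n)_{x\le n<A_i(x)}$ in $\mathbb N^i$ with $|v_n|\le n-1$.*
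2. *Let $i\ge0$ and $x\ge5$. If $(v_n)_{x\le n<y}$ is strictly decreasing in $\mathbb N^i$ and $|v_n|<2^n$, then $y\le A_{2i+1}(x)$.*

**proof** Both parts are proved by induction on $i$.

For the first, take $v_n=2x-1-n$ when $i=1$. To pass to $i+1$, put $y_c:=A_i^{(c)}(1)$. For each $0\le c<x$, take the sequence $(w_n)_{y_c\le n<y_{c+1}}$ given by induction, and set
$$v_{n+x-1}:=(x-1-c,\,w_n).$$
These vectors decrease strictly and satisfy the bound on norms. Their indices cover the required range, since $y_0=1$ and $y_x=A_{i+1}(x)$.

For the second, when $i=0$ there is at most one term, so $y\le x+1\le A_1(x)$. In dimension $i+1$, the first coordinate divides the sequence into at most $2^x$ runs on which it is constant. Applying the induction hypothesis to each run gives

$$y\le A_{2i+1}^{(2^x)}(x)\le A_{2i+2}(2^x+x)\le A_{2i+2}(A_{2i+3}(x-1))=A_{2i+3}(x).$$

Here we used $A_3(x-1)\ge2^x+x$ for $x\ge5$. QED.

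**Theorem 6**

1. *If $t$ is nondecreasing, then $T(r,t)\le2T^*(r,t)$ for every $r$. Hence $\Pi(t)\le2\Pi^*(t)$.*
2. *If $t$ is nonincreasing, then $T(r+\alpha(p+3),t)\le3T^*(r,t)$ for every $r$.*
3. *The supremum of $\Pi(t)/\Pi^*(t)$ over nonincreasing sequences of length $p$ is $\Theta(\alpha(p))$. This order is attained by $t_j=2^{-j}$.*

**proof** Give statement $j$ the rank $p+1-j$ in the first case, and the rank $j$ in the second. The statements whose rank $n$ has $k_r(n)=k$ form an interval, which we call class $k$. Its size is at most the number of vectors of norm $k$ in $\mathbb N^r$. Give its statements such vectors $w_j$, in decreasing order.

In the first case, the class is nonincreasing in $j$. For $j$ in class $k$, put
$$m_j:=(k,w_j(1),\dots,w_j(r-1)).$$
Distinct vectors of equal norm differ before their last coordinate, so this is an $r$-code. It satisfies $|m_j|\le2k$.

In the second case, the class is nondecreasing in $j$ and is at most $p$. Take $(v_n)$ from the first part of Lemma 6, with $x=3$ and $i=\alpha(p+3)$. The vectors $m_j:=(v_{k+2},w_j)$ form a code with $|m_j|\le2k+1\le3k$. This proves the second claim, and with it the upper bound in the third.

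Finally, let $t_j=2^{-j}$. Then $T^*(1,t)\le\sum_jj2^{-j}\le2$, so $\Pi^*(t)\le4$. Let $R$ attain $\Pi:=\Pi(t)$, and take an optimal $R$-code. Since $T(R,t)\ge1/2$, we have $R+1\le2\Pi$. Also $|m_j|\le2^j\Pi$.

Put $z:=\lceil2\Pi\rceil+4$ and $v_{j+z-1}:=m_j$. Then $|v_n|<2^n$, and the second part of Lemma 6, followed by (4), gives

$$p\le A_{2R+1}(z)\le A_{2z}(2z)\le A_{2z+2}(3).$$

Thus $\alpha(p)\le2z+2\le4\Pi+12$. Since $\Pi\ge1$ and $\Pi^*(t)\le4$, the ratio is $\Omega(\alpha(p))$. QED.

## 6 Future Work

Theorem 3 determines the exponent of $p$, but its two bounds differ by a factor polynomial in $r$. Theorem 5 leaves an additive gap of order $\ln\ln\ln p$. It would be interesting to close both gaps.

Theorem 2 describes the best order for every list of times. We do not have a corresponding description of the worst order for a given list, as [Kleitman1981a] provides for alphabetic trees.

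Finally, all states occupy one register in our model. When their sizes differ, as in [Beaumont2019a], the order of the sizes matters as well, and the representation by codes no longer applies directly.
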